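# The Limits of Row and Column Weighting: A Tight log k Gap for Exact Completion by the Weighted Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Row and column weighting lets nuclear norm minimization complete coherent matrices. This paper determines how much the best weights can achieve for exact recovery from noise-free, uniformly sampled entries. For fixed $\delta>0$, large $n$ and $k\le n^{1-\delta}$, we give an open set of $n\times n$ rank $k$ matrices, almost all of which are determined by $\Theta(n(k+\log n))$ entries. They need $\Theta(nk\log n)$ entries under the best weights fixed before sampling, and $\Theta(n(k\log k+\log n))$ entries even if the weights depend on both the matrix and the sample. Conversely, every rank $k$ matrix admits weights of the latter kind that recover it within a factor $O(\log 2k)$ of its threshold for unique completability. The upper bounds assert that weights exist; they do not compute them from the observations.

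## 1. Introduction

Matrix completion asks for a rank $k$ matrix $M$ given its entries on a random set $\Omega$. The usual method minimizes the nuclear norm [3]. For an $n\times n$ matrix of coherence $\mu$, it is now known to succeed with $O(\mu nk\log n)$ entries [12, 24].

Coherence can be lowered by scaling rows and columns. This leads to the weighted model [20, 9, 6]
$$\min_X\ \|RXC\|_*\quad\text{s.t.}\quad X_{ij}=M_{ij}\ \text{ for all }(i,j)\in\Omega, \tag{1}$$
where the *weights* $R$ and $C$ are positive diagonal matrices. Wang, Zhang and Zhang [22] proposed to compute weights that flatten the leverage scores, and to refine them by alternating weighting with completion. How much could a better choice of weights gain?

The lower bound of Candès and Tao [4] does not answer this question. It concerns block matrices that the observations fail to determine, so it measures no loss due to (1). Moreover, weights computed from the data depend on $\Omega$ and may range over arbitrarily many scales. We know of no earlier result separating such weights from unique completability under uniform sampling.

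The results are as follows.

- For $k\le n^{1-\delta}$, we construct matrices for which, below order $n(k\log k+\log n)$ entries, with high probability **no weights at all** make $M$ a solution of (1). Almost all of them are determined by $O(n(k+\log n))$ entries. They include matrices with coherence and condition number equal to one.
- On the same matrices, weights fixed before sampling need order $nk\log n$ entries. Flattening the leverage scores attains this order.
- For every matrix, coherent or not, some weights depending on $M$ and $\Omega$ succeed within a factor $O(\log 2k)$ of unique completability. For square matrices in general position, $O(n(k\log k+\log n))$ entries suffice, so the first lower bound is tight.

Section 2 fixes notation and Section 3 defines the thresholds. Section 4 presents the lower bounds and Section 5 the matching upper bound. The longer proofs are in the appendix.

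## 2. Notation and Preliminaries

Sampling *at rate* $p$ puts each entry in $\Omega$ independently with probability $\min\{p,1\}$. We view $\Omega$ as a bipartite graph whose vertices are the rows and columns. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Leverage scores are the squared row norms of the two orthonormal factors in a condensed SVD.

Write $M_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^k$. The matrix is in *general position* if any $k$ of the $u_i$ are independent, and likewise for the $v_j$. Let $m(M)$ be the largest $m$ such that each of the two families contains $m$ disjoint bases.

Call $\Omega$ *spanning* if the vectors of the neighbors of each vertex span $\mathbb R^k$. This is necessary for unique completability, since otherwise one vertex's vector can move without changing any observation.

Let $A=\hat U\hat\Sigma\hat V^\top$ be a condensed SVD, and let $T=\{X\hat V^\top+\hat UY^\top\}$ be its tangent space. By convex duality, $A$ minimizes the nuclear norm given its entries on $\Omega$ if and only if some $Z$ supported on $\Omega$ satisfies
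$$P_TZ=\hat U\hat V^\top,\qquad \|P_{T^\perp}Z\|\le1. \tag{2}$$
Call $A$ *certified* if the inequality can be made strict and no nonzero element of $T$ vanishes on $\Omega$. A certified matrix is the unique minimizer [3, Lemma 3.1]. We apply these facts to $A=RMC$.

**Lemma 1** ([2, 8]). *Suppose a random basis chosen among the $u_i$ contains each row with probability $\theta$. Then some $R$ makes all row leverage scores of $RM$ at most $2\theta$.*

*Proof.* Let $\phi(t)=\log\det(\sum_ie^{t_i}u_iu_i^\top)-\theta\sum_it_i$. Keeping only the random basis inside the determinant and averaging shows that $\phi$ is bounded below. Hence its gradient is arbitrarily small somewhere. For $R_{ii}=e^{t_i/2}$, its $i$-th partial derivative is the $i$-th leverage score minus $\theta$. ∎

Column weights do not change row leverage scores, so the lemma can be applied to both sides.

## 3. Weighted Matrix Completion

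The *threshold* of an increasing event is the infimum of the rates at which it has probability at least $1/2$. We compare three thresholds.

- $p_{\rm id}(M)$: no other matrix of rank at most $k$ agrees with $M$ on $\Omega$.
- $p_{\rm best}(M)$: there exist weights for which $M$ is the unique solution of (1).
- $p_{\rm fix}(M)$: $M$ is the unique solution of (1) for given weights. Here we take the infimum over weights chosen with knowledge of $M$ but before sampling.

Hariri [12, Theorem 1.1] and Yan et al. [24, Theorem 1] proved the following. If all leverage scores of an $n\times n$ matrix are at most $\theta$, then unweighted minimization recovers it at rate $O(\theta\log 2n)$ with probability at least $1-n^{-3}$. Lemma 1, applied to a uniformly random $k$-subset, therefore gives
$$p_{\rm fix}(M)=O(k\log (2n)/n)\quad\text{for $M$ in general position.} \tag{3}$$

## 4. Lower Bounds for All Weights

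This section describes the hard matrices and then compares what (1) needs with what the rank constraint needs.

### 4.1 The Hard Matrices

Let $U\in\mathbb R^{n\times k}$ have rows of norm less than one. Suppose that all its $k\times k$ submatrices have least singular value greater than $\eta\sqrt k$, where $0<\eta<1$. Put $L=(10n^2/\eta)^2$. Call an array $x$ with nonzero entries *steep* if
$$|x_{jb}\,x_{j'b'}|>L^2\,|x_{jb'}\,x_{j'b}|\qquad\text{whenever } j<j',\ b<b'.$$
A *hard matrix* is a matrix $D_1U\Sigma V^\top D_2$, where $V\in\mathbb R^{n\times k}$ is steep with nonzero $k\times k$ minors, $\Sigma$ is invertible, and $D_1,D_2$ are positive diagonal.

**Example 1.** For large $x$, the matrix $M_{ij}=\sum_{b=1}^k(i\,x^j)^b$ is hard. Take $U_{ib}$ proportional to $i^b$ and $V_{jb}=x^{jb}$, with $x>L^2$.

Hard matrices are in general position and form an open set of rank $k$ matrices. By Forster's theorem [8], $D_1,D_2$ can be chosen to make all leverage scores exactly $k/n$. Then $\Sigma$ can be chosen to make the condition number one.

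### 4.2 Analysis

**Theorem 2.** *Fix $\delta\in(0,1)$ and put $c=\delta/80$. The following hold as $n\to\infty$, uniformly over $1\le k\le n^{1-\delta}$ and hard matrices $M$.*

*(a) If $p\le \frac c2(k\log k+\log n)/n$, then with probability $1-o(1)$ there are no weights for which $M$ solves (1).*

*(b) If $p\le ck\log n/n$, then for any weights fixed before sampling, $M$ solves (1) with probability $o(1)$, uniformly in the weights.*

Part (a) excludes even nonunique solutions. It applies to every method that ends by solving (1), including any number of rounds of the weighting–completion procedure of [22].

The proof builds on the missed-block idea of [4]. Under any weights, steepness splits the columns into intervals that behave like blocks. A row that misses many intervals must have many heavier neighbors. Almost every column needs many heavier neighbors too. The heaviest vertices would then span a denser subgraph than a random graph contains.

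**Theorem 3.** *There is an absolute constant $c_1$ with the following property. Let $k\le n/10$ and $p\ge c_1(k+\log n)/n$. For almost every pair $U,V\in\mathbb R^{n\times k}$, each matrix $D_1U\Sigma V^\top D_2$, with $D_1,D_2,\Sigma$ as above, is its own only completion of rank at most $k$ with probability $1-o(1)$.*

This supporting result uses zero-pattern counting, as does [24, Appendix B]. For very wide generic matrices, the same number of entries per column appears in [16].

## 5. Weights Adapted to the Observed Positions

To match Theorem 2(a), we flatten the leverage scores only on a well-sampled core. All other rows and columns receive small weights.

### 5.1 Weighting the Core

**Theorem 4.** *There is an absolute constant $c_2$ with the following property. Let $A$ be $N\times N$ of rank $k$, where $N=mk$, with all leverage scores at most $2/m$. Let $K\ge k$ and $p=c_2\log K/m\le1$. With probability tending to one as $K\to\infty$, uniformly in $A$, deleting at most $N/K^9$ rows and columns leaves a certified rank $k$ matrix with leverage scores at most $3/m$.*

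Thus a few deletions replace the factor $\log N$ in [12, 24] by $\log K$.

### 5.2 Weighting the Remaining Rows

The next lemma is a weighted form of trilateration.

**Lemma 5.** *Let $A$ be certified. Append a row from its row space, observed on columns of $A$ that have rank $k$. If this row is given a small enough positive weight, the enlarged matrix is certified. The same holds for columns.*

*Proof.* At weight zero, append a zero row to $Z$. A tangent matrix vanishing on $\Omega$ vanishes on the old rows by assumption, and on the new row because the observed columns span. So the enlarged matrix is certified.

Being certified is an open condition among rank $k$ matrices. Indeed, $P_T$ and $\hat U\hat V^\top$ vary continuously, and $P_TP_\Omega P_T$ stays invertible on $T$. A small correction supported on $\Omega$ therefore restores the equality in (2). ∎

**Theorem 6.** *For each $\varepsilon\in(0,1/2)$ there is $c_\varepsilon$ with the following property. Let $M$ be any real $n_1\times n_2$ matrix of rank $k\ge1$. Suppose a sample at rate $q$ is spanning with probability $\pi$. If*
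$$p\ \ge\ \frac q{1-\varepsilon}+\frac{c_\varepsilon\log 2k}{m(M)},$$
*then with probability at least $\pi^2-\varepsilon$ there exist weights for which $M$ is the unique solution of (1).*

### 5.3 Comparing the Thresholds

**Corollary 7.**

*(a) Over all real matrices of rank $k$, $\ \sup_M p_{\rm best}(M)/p_{\rm id}(M)=\Theta(\log 2k)$.*

*(b) For $k\le n^{1-\delta}$ and large $n$, almost every hard matrix has the following thresholds, with constants depending only on $\delta$.*

| $n\,p_{\rm id}$ | $n\,p_{\rm best}$ | $n\,p_{\rm fix}$ |
|---|---|---|
| $\Theta(k+\log n)$ | $\Theta(k\log k+\log n)$ | $\Theta(k\log n)$ |

*(c) Every $n\times n$ matrix in general position, with $n\ge2$, has $np_{\rm best}=O(k\log k+\log n)$. If $k\log 2k=o(\log n)$, then $np_{\rm best}=(1+o(1))\log n$.*

On the hard matrices with $k\approx\log n$, the best weights improve on flattening by a factor of order $\log n/\log\log n$. For $k=n^{\alpha}$ with fixed $0<\alpha<1$, flattening is already optimal up to a constant, and every weighting loses a factor of order $\log n$ against the rank constraint.

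## 6. Conclusions and Future Work

We have shown that the worst-case cost of the optimally weighted nuclear norm, relative to unique completability, is $\Theta(\log 2k)$. Attaining it requires weights that depend on the observed positions.

These results concern exact recovery without noise, and Theorem 2 does not exclude good approximations. The weights in Theorem 6 depend on $M$ and may be extremely unbalanced. We have not addressed their stability or their computation from the observations. Ranks $k=n^{1-o(1)}$ are also outside the lower bound.

# Appendix

## A. Key Lemmas

### A.1 The Order Induced by the Weights

**Lemma 8.** *Let $M$ be hard, with $k\ge2$. Any weights determine the following objects, independently of $\Omega$:*

- *a linear order on the $2n$ vertices;*
- *disjoint intervals $J_1,\dots,J_k$ covering all but at most $k-1$ columns, and rows $i_1,\dots,i_k$;*
- *for $1\le a\le k/2$, disjoint intervals $I_a$ of columns, sets $Q_a$ of at most three columns, and sets $E_a$ of at most $2k$ rows.*

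*Intervals may be empty. Let $\chi_i$ count the indices $a$ such that $i\notin E_a$ and row $i$ has no neighbor in $I_a\cup Q_a$. If $M$ solves (1), then:*

*(i) each column in $J_b$ that is not adjacent to $i_b$ has more than $k/2$ earlier neighbors;*

*(ii) each row $i$ has at least $\chi_i$ earlier neighbors.*

*Proof.* Steepness is preserved by nonzero row and column scalings, by transposition, and by passing to subarrays. For a steep array $x$, put
$$\operatorname{dom}(j)=\{b:\ L|x_{jb}|\ge\max_{b'}|x_{jb'}|\}.$$
Then
$$\max\operatorname{dom}(j)\le\min\operatorname{dom}(j')\qquad(j<j'). \tag{4}$$
Otherwise there are $b<b'$ with $|x_{jb}|\le L|x_{jb'}|$ and $|x_{j'b'}|\le L|x_{j'b}|$, contradicting steepness.

Absorb $D_1,D_2$ into the weights, whose diagonal entries we write as $R_i,C_j$. The polar factor $\hat U\hat V^\top$ of $RMC$ maps $CV$ to $RUS$, for an invertible $S$ that does not depend on $\Omega$. If $Z$ satisfies (2), then $|Z_{ij}|\le1$, $ZCV=RUS$ and $Z^\top RUS=CV$. Thus
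$$R_iS^\top u_i=\sum_{j\sim i}Z_{ij}C_jv_j,\qquad C_jS^{-\top}v_j=\sum_{i\sim j}Z_{ij}R_iu_i. \tag{5}$$
Give row $i$ the height $\sqrt L\,R_i$ and column $j$ the height $h_j=C_j\|S^{-\top}v_j\|$. Order the vertices by decreasing height, breaking ties arbitrarily.

*Columns.* Let $\tau_b$ be the columns of $S^{-\top}$. For the steep array $V_{jb}\|\tau_b\|$, put $J_b=\{j:\operatorname{dom}(j)=\{b\}\}$. By (4), these are intervals that omit at most $k-1$ columns.

For $j\in J_b$ we have $h_j\le2C_j|V_{jb}|\|\tau_b\|$. Later neighbors contribute at most $nh_j/\sqrt L$ in norm to the second equation of (5). Dividing that equation by $C_jV_{jb}\|\tau_b\|$ gives a vector $z$, supported on the earlier neighbors of $j$, with
$$\Big\|U^\top z-\frac{\tau_b}{\|\tau_b\|}\Big\|\le \frac kL+\frac{2n}{\sqrt L}\le\frac{3\eta}{10n}. \tag{6}$$

Suppose (6) has some solution with at most $k/2$ nonzero coordinates. Fix one. It has a coordinate of magnitude at least $1/k$, whose index we call $i_b$. Two such solutions differ by a $k$-sparse vector, which has norm at most $6/(10n)<1/k$ by the assumption on $U$. Hence every such solution is nonzero at $i_b$. If there is no such solution, choose $i_b$ arbitrarily. This proves (i).

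*Rows.* Let $\sigma_b$ be the columns of $S$, and put
$$f_{ib}=\frac{\langle u_i,\sigma_b\rangle}{\|\sigma_b\|},\qquad y_{jb}=\frac{C_jV_{jb}}{\|\sigma_b\|}.$$
Then $R_if_{ib}=\sum_jZ_{ij}y_{jb}$ and $|f_{ib}|\le1$. Also $|y_{jb}|\le h_j$, because $V_{jb}=\langle\sigma_b,S^{-\top}v_j\rangle$.

Now let $\operatorname{dom}$ refer to $y$, and let $P_a=\{2a-1,2a\}$. Define:

- $I_a=\{j:\operatorname{dom}(j)\subseteq P_a\}$. This is an interval by (4).
- $Q_a$ contains the other columns whose dom meets $P_a$, of which there are at most two by (4). It also contains any column with $|y_{j,2a}/y_{j,2a-1}|\in[1/L,L]$. Steepness allows at most one.
- $E_a$ contains the rows with $|f_{ib}|\le\eta$ for some $b\in P_a$. The assumption on $U$ allows fewer than $k$ such rows for each $b$.

Fix $i$, and let $H$ be its earlier neighbors with $Z_{ij}\ne0$. Suppose $a$ is counted by $\chi_i$ and $b\in P_a$. Every later neighbor has $|y_{jb}|\le h_j/L\le R_i/\sqrt L$. Consequently
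$$\frac\eta2R_i\le\Big|\sum_{j\in H}Z_{ij}y_{jb}\Big|\le\frac32R_i.$$
Let $H_b\subseteq H$ index the terms whose magnitude is within a factor $L$ of the largest.

If $H_{2a-1}=H_{2a}=\{j\}$, then $|Z_{ij}y_{jb}|/R_i\in[\eta/3,3]$ for both $b\in P_a$. This puts the neighbor $j$ in $Q_a$, a contradiction. By (4) for the transposed array, we conclude that $\min H_{2a-1}<\max H_{2a}$. Also $\max H_{2a}\le\min H_{2a'-1}$ for $a<a'$. So the columns $\max H_{2a}$ are distinct for the counted indices $a$, which proves (ii). ∎

### A.2 Concentration

If $\xi$ is Poisson with mean $p$ and $G$ is symmetric with $\|G\|\le1$, then
$$\log\mathbb Ee^{(\xi-p)G}=p(e^G-I-G)\preceq pG^2. \tag{7}$$
We use two standard bounds for independent Poisson variables.

First, let $w_j\in\mathbb R^k$ satisfy $\sum_j w_jw_j^\top=mI$ and $\|w_j\|^2\le3$, and let $\xi_j$ have mean $\Gamma/m$. The matrix Laplace transform bound [19] and (7) give
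$$\Pr\Big\{\Big\|\frac1\Gamma\sum_j\xi_jw_jw_j^\top-I\Big\|>0.01\Big\}\le2ke^{-\Gamma/120000}. \tag{8}$$

Second, independent centered Euclidean vectors satisfy $\mathbb E\cosh\|\sum d_e\|\le\prod\mathbb E(e^{\|d_e\|}-\|d_e\|)$ [15]. Split each Poisson variable $\xi_e$, of mean $p_e$, into many independent parts and pass to the limit. For vectors with $\|x_e\|\le1$ this gives
$$\mathbb E\exp\Big\|\sum_e(\xi_e-p_e)x_e\Big\|\le2\exp\sum_ep_e\|x_e\|^2. \tag{9}$$

The next lemma trades the dimension factor in the matrix Freedman inequality [21] for a few deletions. Deletion by Grothendieck–Pietsch arguments comes from [13, 17]. The tensor lift is in the spirit of Kikuchi matrices [23].

**Lemma 9.** *Consider a block matrix with at most $N$ block rows and $N$ block columns, and with $d\times d$ blocks*
$$X_{ij}=\sum_t(\xi^t_{ij}-p^t_{ij})G^t_{ij}.$$
*There are finitely many rounds $t$. The past determines $p^t$ and $G^t$, and given the past the $\xi^t_{ij}$ are independent Poisson variables with means $p^t_{ij}$. For a row $i$ and a column $j$, put*
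$$W_i=\sum_{t,j}p_{ij}^tG_{ij}^tG_{ij}^{t\top},\qquad W_j=\sum_{t,i}p_{ij}^tG_{ij}^{t\top}G_{ij}^t.$$
*Let $\lambda,\rho>0$ satisfy $\lambda\|G^t_{ij}\|\le1$ and $\lambda\rho\ge12$. Then there is a random vertex set $B$ with $\mathbb E|B|\le2Nde^{-\lambda\rho}$ such that deleting $B$ and all vertices with $\lambda\|W_v\|>\rho$ leaves a matrix of norm at most $26\rho$.*

*Proof.* Give each vertex the space $\mathbb Re_0\oplus\mathbb R^d$, and take the tensor product over all vertices. Write $[W]_v$ for $0\oplus W$ acting on factor $v$.

For a block $G$ at $(i,j)$, define $\hat G$ on factors $i$ and $j$ as follows. It acts as $\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$ on $(\mathbb R^d\otimes e_0)\oplus(e_0\otimes\mathbb R^d)$, and as zero on the orthogonal complement. Then $\|\hat G\|=\|G\|$ and $\hat G^2\preceq[GG^\top]_i+[G^\top G]_j$. Put
$$H=\lambda\sum_{i,j}\hat X_{ij}-\sum_v[\lambda^2W_v+\lambda\rho I]_v.$$
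Lieb's inequality states that $\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}e^{A+\log\mathbb Ee^Y}$ for fixed symmetric $A$ and random symmetric $Y$ [21]. Applying it and (7) to one count at a time yields
$$\mathbb E\operatorname{tr}e^H\le(1+de^{-\lambda\rho})^{2N}.$$
By Jensen's inequality, $\zeta=\lambda_{\max}(H)$ has $\mathbb E\zeta\le2Nde^{-\lambda\rho}$.

From now on, all vectors are supported on vertices with $\lambda\|W_v\|\le\rho$. Put $Q(x)=\sum_{i,j}x_i^\top X_{ij}x_j$. If all $\|x_v\|\le1$, write $x_v=\sin(2\theta_v)z_v$ with $\|z_v\|=1$ and $\theta_v\in[0,\pi/4]$. Test $H$ on the unit vector $\bigotimes_v(\cos\theta_v\,e_0+\sin\theta_v\,z_v)$. Its first term contributes $\lambda Q(x)/2$. Since $\sin^2\theta_v\le\|x_v\|^2/2$, we get
$$Q(x)\le2\rho\sum_v\|x_v\|^2+2\zeta/\lambda. \tag{10}$$

Next we follow the classical truncation proof of Grothendieck's inequality. Fix numbers $l_v\le1$. Let $s$ be the supremum of $\mathbb EQ(f)$ over random vectors with $\mathbb E\|f_v\|^2\le l_v^2$, and let $s_0$ be the supremum over deterministic ones. Only second moments matter, so we may take $f$ centered Gaussian.

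Projecting $f_v$ onto the ball of radius $\sqrt3\,l_v$ moves it by at most $\|f_v\|^2/(4\sqrt3\,l_v)$. This has mean square at most $l_v^2/16$, because $\mathbb E\|f_v\|^4\le3l_v^4$. Bilinearity gives $s\le3s_0+s/4+s/4$. By (10),
$$s\le12\rho\sum_v l_v^2+12\zeta/\lambda.$$

Finally, maximize $\mathbb EQ(f)-13\rho\sum_v\mathbb E\|f_v\|^2$ subject to $\mathbb E\|f_v\|^2\le1$ for all $v$. The maximum is nonnegative, so a maximizer has $\sum_v\mathbb E\|f_v\|^2\le12\zeta/(\lambda\rho)\le\zeta$. Let $B$ be the set of tight constraints, so that $|B|\le\zeta$.

If $x$ vanishes on $B$, we may add to $f$ a small multiple of $x$ with an independent random sign. Maximality gives $Q(x)\le13\rho\|x\|^2$, which is the claimed norm bound. ∎

## B. Proofs of the Theorems

### B.1 Proof of Theorem 2

By (5), which also holds for $k=1$, the matrix $M$ cannot solve (1) if some row is unobserved. Such a row exists with probability $1-o(1)$ when $p\le\log n/(2n)$. This settles (a) when $k\log k\le\log n$, and (b) when $k<10$.

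For $k\ge10$, among $\lfloor k/2\rfloor$ disjoint intervals at least $k/5$ have length at most $4n/k$. A given row misses these short intervals independently, each with probability at least $\rho:=e^{-8pn/k}$.

**Part (a).** In the remaining case $k\to\infty$. By monotonicity we may take $p=ck\log k/n$, so that $\rho=k^{-\delta/10}$. Put
$$t=\lceil nk^{-\delta/2}\rceil,\qquad\Delta=\rho k/20.$$
Since $k\le n^{1-\delta}$, we have $k\log n=o(\rho t)$. The following events hold with probability $1-o(1)$.

1. *Every row has at most $6(p|J|+\log n)$ neighbors in every interval $J$, and every column has degree $O(k\log n)$.* This follows from Chernoff's bound and a union bound.

2. *For every family of $\lfloor k/2\rfloor$ disjoint intervals, fewer than $t$ rows miss fewer than $2\Delta$ of them.* By Chernoff's bound, the failure probability is at most $(n+1)^k\binom nte^{-t\rho k/40}$. This is $o(1)$, since $\binom nt\le(ek)^t$.

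3. *Every set of $6t$ vertices spans fewer than $3t\Delta$ edges.* The failure probability is at most $(ek)^{6t}(3etp/\Delta)^{3t\Delta}$. This is $o(1)$, since $tp/\Delta\to0$ and $\Delta/\log k\to\infty$.

Assume these events, and suppose that some weights make $M$ a solution. Apply Lemma 8. By event 1, all but $O(k\log n)=o(t)$ columns have more than $k/2\ge\Delta$ earlier neighbors.

Event 1 also bounds by $O(k^2\log n)$ the number of pairs $(i,a)$ such that $i\in E_a$ or $i$ has a neighbor in $Q_a$. So only $O(k\log n/\rho)=o(t)$ rows occur in more than $\Delta$ such pairs. By event 2, all but $t+o(t)$ rows have $\chi_i\ge\Delta$.

Hence at least $3t$ of the first $6t$ vertices have at least $\Delta$ earlier neighbors. This contradicts event 3.

**Part (b).** Take $p=ck\log n/n$, so that $\rho=n^{-\delta/10}$ and $p=o(\rho)$. Put $t=\lceil\sqrt{nk}\rceil$, so that $k=o(t)$. The objects of Lemma 8 are now deterministic. Consider the first $t$ vertices.

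Suppose they include a column of some $J_b$. By Markov's inequality, this column satisfies (i) with probability at most $p+2tp/k=o(1)$.

Otherwise they include fewer than $k$ columns. For each row $i$ among them, let $d_i$ count its neighbors in those columns. Condition (ii) requires $\sum_i(\chi_i-d_i)\le0$. The summands are independent and bounded by $k$ in magnitude, and
$$\mathbb E\sum_i(\chi_i-d_i)\ge\frac k5(t-3k)\rho(1-p)^3-tkp\ge\frac{\rho tk}{20}.$$
Chebyshev's inequality bounds the probability by $400/(\rho^2t)=o(1)$. ∎

### B.2 Proof of Theorem 3

Any $h$ entries of a matrix of rank at most $2k$ are quadratic polynomials in $4nk$ variables. They have at most $\binom{2h+4nk}{4nk}$ zero patterns [18]. So the supports of these matrices have VC dimension $O(nk)$.

Our sample can be coupled to contain a Poisson number, of mean $pn^2$, of independent uniform positions. By the ε-net theorem [11], for large $c_1$ it meets every such support of size at least $10^{-4}n^2$, with probability $1-o(1)$.

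With probability $1-o(1)$ we also have two graph properties. All degrees are at least $np/2$. Every set of $s$ vertices, $1\le s\le n/50$, spans fewer than $snp/8$ edges; the failure probability here is at most $\sum_s(2n)^s(2es/n)^{snp/8}$.

Let $X$ be a completion of rank at most $k$. Then $E=X-M$ has fewer than $10^{-4}n^2$ nonzero entries. Delete the rows and columns in which $E$ has more than $n/100$ nonzero entries. At most $n/100$ of each are deleted. Denote the restrictions by $E'$ and $M'$. Almost every pair $U,V$ is in general position, so $M'$ has rank $k$.

Suppose $r=\operatorname{rank}E'\ge1$. By [14],
$$\operatorname{rank}(M'+E')\ge k+r-s_1-s_2,$$
where $s_1$ and $s_2$ are the dimensions of the intersections of the column spaces and of the row spaces. So one of these, say $s_1$, is at least $s=\lceil r/2\rceil$.

The column space of $M'$ lies in $\mathbb R^{n'}$ with $n'\ge0.99n$. It contains an $s$-dimensional subspace of the span of $r$ independent vectors, each $(n/100)$-sparse. The $k$-dimensional spaces with this property form a semialgebraic set of dimension at most
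$$rn/100+s(r-s)+(k-s)(n'-k)<k(n'-k),$$
where we used $r\le2s$ and $s\le k\le n/10$. The property is invariant under diagonal scaling. Excluding it for all the finitely many choices of retained indices removes only a null set of pairs $U,V$. Thus $E'=0$.

We can now factor $X$ and $M$ with the same vectors on all retained vertices. Let $B$ be the set of vertices whose vectors differ, so $|B|\le n/50$. By general position, a vertex in $B$ has fewer than $k\le np/4$ neighbors outside $B$. Hence $B$ spans at least $|B|np/8$ edges, and must be empty. ∎

### B.3 Proof of Theorem 4

Put $\ell=\lceil c_3\log K\rceil$ for a large absolute constant $c_3$, and $\Gamma=2\cdot10^6\ell$. We use two independent Poisson multigraphs, with edge means $\Gamma/m$ and $384\ell/m$. For large $c_2$ their union can be coupled inside $\Omega$, and $m\ge\Gamma$. All asymptotics are as $K\to\infty$.

**Step 1: the core.** Let $w_v$ be $\sqrt m$ times the row of the SVD factor of $A$ at vertex $v$. Let $\xi$ be the first multigraph, with edges counted by multiplicity.

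With probability $1-o(1)$,
$$\text{every set of } s\le NK^{-4}\text{ vertices spans at most }2s\text{ edges}. \tag{11}$$
Indeed, the failure probability is at most $\sum_s\binom{2N}s(es\Gamma/8m)^{2s}\le\sum_{s\ge1}(\Gamma/K)^{2s}$.

Delete each vertex whose degree exceeds $2k\Gamma$, or for which
$$H_v=\Gamma^{-1}\sum_{v'}\xi_{vv'}w_{v'}w_{v'}^\top$$
is not within $0.01$ of $I$. Also delete the set that Lemma 9 gives for the block matrix
$$X_{ij}=(\xi_{ij}-\Gamma/m)\,w_jw_i^\top/\Gamma,$$
with $\rho=1/2600$ and $\lambda=\rho\Gamma/2$. The lemma applies because $\|G_{ij}\|$ and $\|W_v\|$ are at most $2/\Gamma$. By (8), Chernoff's bound and Markov's inequality, at most $NK^{-10}$ vertices are deleted, with probability $1-o(1)$.

As in [1], keep deleting any vertex that has at least four edges to deleted vertices. By (11), the deleted set cannot triple in size. Call the remainder the *core*.

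The deletions change the Gram matrix of each SVD factor by $O(K^{-9})$. So the core has rank $k$, and its own SVD factors arise from the restricted ones by linear maps with singular values $1+o(1)$.

From now on $\hat U,\hat V,T,w_v,H_v$ and $X$ refer to the core. Then $\|w_v\|^2\le3$, $\|X\|\le0.02$ and $\|H_v-I\|\le0.02$. The last bound persists if two more edges at $v$ are removed.

Each $D\in T$ can be written as $\sqrt mD_{ij}=\langle x_i,w_j\rangle+\langle w_i,x_j\rangle$, where $\sum_ix_iw_i^\top=0$ over the rows and $\|D\|_F^2=\sum_v\|x_v\|^2$. Hence
$$\frac m\Gamma\sum_{i,j}\xi_{ij}D_{ij}^2=\sum_vx_v^\top H_vx_v+2\sum_{i,j}x_i^\top X_{ij}x_j.$$
With $\circ$ denoting the entrywise product, it follows that
$$\big\|D-\tfrac m\Gamma P_T(\xi\circ D)\big\|_F\le0.04\|D\|_F\qquad(D\in T). \tag{12}$$
In particular, no nonzero element of $T$ vanishes on the sample.

**Step 2: correcting a residual.** For a matrix $D$ on the core, let $D_{vv'}$ denote the entry joining two vertices on opposite sides. Put
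$$a_v(D)=\sum_{v'}D_{vv'}w_{v'},\qquad\alpha(D)=\max_v\|a_v(D)\|,\qquad\omega(D)^2=\frac1N\sum_v\|a_v(D)\|^2.$$
These depend only on $P_TD$. For $D\in T$ we have $\|D\|_F^2\le k\,\omega(D)^2\le2\|D\|_F^2$.

We claim that each $D\in T$ equals $P_TY$ for some $Y$ supported on $\xi$ with
$$\|Y\|\le16\,\Gamma^{-1/2}\max\{\alpha(D),K^{10}\omega(D)\}. \tag{13}$$
We maintain upper bounds $(\alpha,\omega)$ on the two quantities, and repeatedly replace $D$ by $D-P_TY$ using one of two moves.

*Sparse move, used when $\alpha\ge K^4\omega$.* The set $S=\{v:\|a_v\|>\alpha/4\}$ has size at most $16NK^{-8}$. Together with its neighbors it has at most $NK^{-4}$ vertices. By (11) and Hall's theorem, the edges among these vertices can be oriented with all out-degrees at most two.

For each $v\in S$, write $a_v=\sum_ey_ew_{\operatorname{tail}(e)}$ using only the edges into $v$. The bound on $H_v$ lets us take $\sum_e y_e^2\le2\|a_v\|^2/\Gamma$. Let $Y$ collect all these coefficients.

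The new residual at $v$ is $a_v1_{v\notin S}-b_v$, where $b_v$ comes from at most two outgoing edges. Thus $\|b_v\|^2\le6\sum_{e\text{ out of }v}y_e^2$. This gives
$$\|b_v\|\le\alpha/4,\qquad\sum_v\|b_v\|^2\le\frac{12}\Gamma\sum_{v\in S}\|a_v\|^2.$$
By Cauchy–Schwarz, the new bounds are $(\alpha/2,\ \omega\sqrt{1+12/\Gamma})$.

Classify the edges by the side of their head, and by whether they are first or second at their tail. Each of the four classes is a union of disjoint stars, so $\|Y\|\le6\alpha/\sqrt\Gamma$.

*Dense move, used when $\alpha<K^4\omega$.* Take $Y=(m/\Gamma)\,\xi\circ D$. Expanding $D=P_TD$ gives
$$m|D_{ij}|\le2\sqrt3\,\alpha+3\|D\|_F\le5K^4\omega.$$
By the degree bound, the absolute row and column sums of $Y$ are at most $10K^5\omega$, and hence so is $\|Y\|$. By this and (12), the new bounds are $(20K^5\omega,\ \omega/10)$.

Start from bounds $(K^{10}x,x)$. At most $6\log_2K+1$ sparse moves occur before a dense one, and together they at most double $\omega$. After the dense move, $(K^{10}x/5,\ x/5)$ are valid bounds. The matrices used in this cycle have total norm at most $(12K^{10}/\sqrt\Gamma+20K^5)x$. Summing over all cycles proves (13).

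**Step 3: golfing at adaptive rates.** We modify the golfing scheme [10]. As in [5] we track row, column and entry norms, but here they also set the sampling rates. Define the seminorms
$$r_i(D)=\sqrt m\,\|D_{i\cdot}\|,\qquad r_j(D)=\sqrt m\,\|D_{\cdot j}\|,\qquad r_{ij}(D)=m|D_{ij}|.$$
Let $\gamma$ range over all three kinds of index. Start with $D^0=\hat U\hat V^\top$ and write $r^t_\gamma=r_\gamma(D^t)$, so that $r^0_\gamma\le3$.

Give each core entry an independent unit-rate Poisson process on $[0,\infty)$. The second multigraph consists of the points in $[0,384\ell/m]$. In round $t=0,\dots,\ell-1$, let $\xi^t_{ij}$ count the points in the next unread interval of length
$$p^t_{ij}=\big(24+12\ell(r_i^t+r_j^t+r_{ij}^t)\big)/m.$$
Given the past, these counts are independent Poisson variables. Points read beyond $384\ell/m$ will be discarded in Step 4. Put
$$G^t_{ij}=D^t_{ij}/p^t_{ij},\qquad Y^t=\xi^t\circ G^t,\qquad D^{t+1}=P_T(D^t-Y^t).$$
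The coefficients $G^t_{ij}$ and the conditional variances $\nu_{ij}=p^t_{ij}(G^t_{ij})^2$ satisfy
$$|G^t_{ij}|\le\frac1{12\ell},\qquad\sum_{v'}\nu_{vv'}\le\frac{r^t_v}{12\ell},\qquad\nu_{ij}\le\frac{r^t_{ij}}{12\ell m}. \tag{14}$$

Let $E_{ab}=P_T(e_ae_b^\top)$, so that $\|E_{ab}\|_F^2\le6/m$. Since $p^t_{ij}\ge24/m$, we obtain $\mathbb E\|D^\ell\|_F^2\le4^{-\ell}k$. We also have
$$r_i(E_{ab})^2\le m(\hat U\hat U^\top)_{ia}^2+3\cdot1_{a=i},\qquad\sum_{a,b}r_{ij}(E_{ab})^2=m^2\|E_{ij}\|_F^2\le6m.$$
The first bound sums to at most $6$ over $a$, and columns are symmetric. Moreover $r_\gamma(E_{ab})\le6$ for all $\gamma$. By (14), there is therefore a fixed nonnegative matrix $\kappa$, with row sums at most $6$, such that
$$\sum_{a,b}\nu_{ab}\,r_\gamma(E_{ab})^2\le(\kappa r^t)_\gamma/(12\ell).$$
Each $r_\gamma$ is a Euclidean seminorm. Writing $\mathbb E_t$ for expectation given the past, (9) gives
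$$\mathbb E_t\exp(\ell r_\gamma^{t+1})\le2\exp\big(\ell(\kappa r^t)_\gamma/12\big).$$

By Hölder's inequality, for each nonnegative vector $z$ of total mass at most one,
$$\mathbb E_t\exp(\ell\langle z,r^{t+1}\rangle)\le2\exp(\ell\langle z',r^t\rangle),$$
where $z'=\kappa^\top z/12$ has mass at most $1/2$. Apply this backwards in time, adding mass $1/2$ at $\gamma$ in each round. For $s_\gamma=\sum_{t<\ell}r^t_\gamma$ we get $\mathbb Ee^{\ell s_\gamma/2}\le2^\ell e^{3\ell}$. Hence
$$\Pr\{s_\gamma>10+x\}\le e^{-\ell-\ell x/2}\qquad(x\ge0). \tag{15}$$

The total length read at $(i,j)$ is $\ell(24+12(s_i+s_j+s_{ij}))/m$. By (15), its expected excess over $384\ell/m$ is at most $72e^{-\ell}/m$. Each interval is chosen before it is read, so this also bounds the expected number of points read beyond that limit.

**Step 4: the certificate.** Put $Y=\sum_{t<\ell}Y^t$ and $F=\sum_{t<\ell}D^t\in T$. Then $P_TY=D^0-D^\ell$. Let $B$ consist of:

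- the vertices with $s_v>10$;
- the endpoints of entries at which a point beyond the limit was read;
- the vertices whose neighbors in the second multigraph satisfy $\|\sum w_{v'}w_{v'}^\top\|>400\ell$;
- the set given by Lemma 9 for $Y-F$, with $d=1$, $\rho=1/200$ and $\lambda=\rho\ell$.

By (14), the lemma's variance condition holds whenever $s_v\le10$. By (8), Lemma 9 and Step 3, we have $\mathbb E|B|\le NK^{-100}$ for large $c_3$.

Obtain $Y'$ from $Y$ by zeroing the rows and columns in $B$. It is supported on the second multigraph. The same operation changes $F$ by at most $m^{-1}\sum_{v\in B}s_v^2$ in squared Frobenius norm, and this has expectation $o(1)$ by (15). So with probability $1-o(1)$,
$$\|Y'-F\|\le26/200+o(1)\le1/4.$$

Each row and column of $Y'$ then has norm at most $10/\sqrt m+1/4\le1$. By the third condition, $\alpha(Y')\le20\sqrt\ell$. Hence the residual $D=D^0-P_TY'$ has $\alpha(D)\le21\sqrt\ell$.

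Let $B^+$ be $B$ together with its neighbors in the second multigraph. Outside $B^+$ we have $a_v(D)=a_v(D^\ell)$. The sum of squared degrees has expectation at most $NK^3$, so Cauchy–Schwarz gives $\mathbb E|B^+|\le NK^{-48}$. Therefore, with probability $1-o(1)$,
$$\omega(D)^2\le2\|D^\ell\|_F^2/k+441\,\ell\,|B^+|/N\le K^{-20}.$$

By (13), $D=P_TY''$ for some $Y''$ supported on the first multigraph, with $\|Y''\|\le336\sqrt{\ell/\Gamma}\le1/4$. Thus $Z=Y'+Y''$ satisfies $P_TZ=\hat U\hat V^\top$ and $\|P_{T^\perp}Z\|\le1/2$. Together with (12), this certifies the core. ∎

### B.4 Proof of Theorem 6

We may assume $p<1$. Let $m=m(M)$ and $K=\max\{k,K_\varepsilon\}$, where $K_\varepsilon$ is large. Restrict $M$ to $m$ disjoint bases on each side. By Lemma 1, this submatrix can be weighted so that all its leverage scores are at most $2/m$. We expose three independent samples whose rates sum to at most $p$.

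The first has rate $c_2\log K/m$. By Theorem 4, it certifies a core with probability at least $1-\varepsilon$.

The second has rate $O(\log K/m)$. Call a row of $M$ *good* if its core neighbors in this sample span $\mathbb R^k$. By (8), the rows are good independently, each with probability at least $1-\varepsilon$. Using Lemma 5, append all good rows outside the core.

The third has rate $q/(1-\varepsilon)$. Given the good rows, let $g$ be the probability that the good neighbors of a given column span. Averaged over the good rows, these neighbors form a sample of rate at least $q$. Hence $\mathbb Eg^{n_2}\ge(\mathbb Eg)^{n_2}\ge\pi$.

The probability that the neighbors of every row span is also at least $\pi$. Given the good rows, both events are increasing in the third sample. By Harris's inequality, they occur together with probability at least $\pi^2$.

When they do, Lemma 5 appends all remaining columns and then all remaining rows, each with a positive weight. The success probability is at least $(1-\varepsilon)\pi^2$. ∎

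### B.5 Proof of Corollary 7

**(c)** In general position, $m=\lfloor n/k\rfloor$, and spanning means that all degrees are at least $k$. This holds with probability at least $3/4$ at a rate $O((k+\log n)/n)$. If $k=o(\log n)$, it holds with probability $1-o(1)$ at rate $(1+\varepsilon)\log n/n$. Theorem 6 gives both upper bounds.

At rate $(1-\varepsilon)\log n/n$, some row is unobserved with probability $1-o(1)$. Zeroing that row does not increase the objective of (1), so $M$ is not the unique solution.

**(b)** The upper bounds are Theorem 3, part (c) and (3). The lower bounds on $p_{\rm best}$ and $p_{\rm fix}$ are Theorem 2. The lower bound on $p_{\rm id}$ holds because all degrees must be at least $k$.

**(a)** One side, say the rows, does not contain $m+1$ disjoint bases. By Edmonds's base packing theorem [7], for some $j\ge1$ there is a set of fewer than $(m+1)j$ rows whose removal lowers the rank by $j$. A spanning sample must observe at least $j$ of these rows in the first column. Markov's inequality gives
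$$p_{\rm id}\ge\frac1{2(m+1)}\ge\frac1{4m}.$$

At rate $2p_{\rm id}$ the sample is spanning with probability at least $3/4$. Theorem 6 with $\varepsilon=1/16$ now gives $p_{\rm best}=O(p_{\rm id}\log2k)$. For the matching lower bound, apply (b) with $\delta=1/2$ and $n=\max\{k^2,n_0\}$, where $n_0$ is a large absolute constant. ∎
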